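\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{pty}{Property}
\renewcommand{\thepty}{H}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\SS}{\mathscr{S}}
\newcommand{\WW}{\mathscr{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\pp}{\mathfrak p}
\newcommand{\CE}{\mathsf{C\kern-1pt E}}
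\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\rme}{\mathrm e}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title[Optimal recovery in Metric Sobolev Spaces]{Recovery from Random Points in Metric Sobolev Spaces: The Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fornasier and Sodini \cite{ForSod26} estimated the error of Cheeger-regularized least squares for bounded functions on an infinitesimally Hilbertian metric measure space, provided that the number of random samples exceeds the supremum of a Christoffel-type function by a logarithmic factor. We find the sample size which, up to absolute constants, is necessary and sufficient for an estimate of this kind to hold on the whole Sobolev space. It is determined by the Dirichlet eigenvalues of the subsets of the space. The upper bound is attained by a linear method and applies to every square integrable function, while the lower bound applies to all methods. As a result we obtain the minimax error of recovery of Sobolev functions from exact or noisy i.i.d.~samples on every infinitesimally Hilbertian space, Wasserstein and Hellinger--Kantorovich spaces included, without doubling, Poincar\'e or curvature assumptions. The key step is the construction of approximation spaces of Lipschitz functions with an essentially minimal Christoffel constant.
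\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The purpose of this work is to determine how accurately a Sobolev function on a metric measure space $(\SS,\sfd,\pp)$ can be recovered from its values at $N$ independent points drawn from the probability $\pp$. The question arises in learning problems whose inputs are images, shapes or measures, where the data come with a natural distance but the sampling points cannot be chosen. For the Wasserstein space it was studied by Fornasier, Heid and Sodini \cite{ForHeiSod25}, on the basis of the Hilbertianity of the Sobolev space proved in \cite{ForSavSod23}.

Fornasier and Sodini \cite{ForSod26} extended that analysis to every infinitesimally Hilbertian space. Following Cohen, Davenport and Leviatan \cite{CohDavLev13}, they fix an $n$-dimensional space $V$ of bounded Lipschitz functions and let $f^\star$ be the truncated least squares approximation in $V$, penalized by $\lambda$ times an empirical version of the Cheeger energy $\CE$. Their main result \cite[Theorems 3.13 and 3.14]{ForSod26} states that, for $|f|\le M$ and noise of variance at most $\sigma^2$,
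\begin{equation}\label{eq:FS}
\E\|f-f^\star\|^2\lesssim \|f-P_Vf\|^2+\lambda\,\CE(P_Vf)+\sigma^2\frac nN+M^2(N^{-r}+N\eps).
\end{equation}
Here the norm and the projection $P_V$ are those of $L^2(\SS,\pp)$, $r>0$ is given, and $\eps$ is the parameter of a Lusin approximation. The estimate is proved under a sampling condition which requires at least
\begin{equation}\label{eq:FScond}
N\gtrsim(1+r)\,K(V)\log N,\qquad K(V):=\sup_{v\in V\setminus\{0\}}\frac{\|v\|_\infty^2}{\|v\|^2}.
\end{equation}
To turn \eqref{eq:FS} into a rate one needs a space $V$ which approximates well and has a small \emph{Christoffel constant} $K(V)$. The choice of $V$ is left open in \cite[Remark 3.9]{ForSod26}. The eigenspaces of the Laplacian are the best for approximation, but they have $K(V)=\infty$ already for the Gaussian measure on the line. It is also unclear whether a method of a different nature could do with fewer samples.

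Sharper results are available in other settings; see the surveys \cite{KriUll26,SonUll23}. If the law of the points can be designed, then $K(V)$ can be replaced by $n$ \cite{CohMig17} and the logarithm can be removed \cite{DolCoh22,Kri19}, so that the error is governed by the eigenvalues of the Laplacian. This is false for points drawn from $\pp$, see Example \ref{ex:weight}. For such points, the truncated least squares bound of \cite[Theorem 1]{MouVasZhi21} needs no sampling condition, but its remainder $M^2n/N$ persists for exact data. Stochastic iterations \cite{EppGolWeb24,GruNouTru24,StrVer09} have an exponentially small remainder, with an exponent which again depends on the given subspace. Finally, Krieg, Novak and Sonnleitner \cite{KriNovSon22} found the optimal rate for uniform i.i.d.~points and Sobolev spaces of continuous functions on Euclidean domains with a cone condition. Their proof uses local polynomial reproduction and has no evident counterpart in infinite dimensions.

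We are thus led to ask: is there a quantity, defined on every infinitesimally Hilbertian space, which tells exactly how many random samples are needed? We show that there is. For a finite dimensional subspace $W$ of the Sobolev space, let $\Lambda(W)$ be the largest value of $\CE(u)/\|u\|^2$ on $W$, and let $D(W)$ be the dimension of $W$ divided by the measure of the set on which $W$ lives. Set
\[
N_*(\lambda,\delta):=\sup_{D(W)\ge2}D(W)\log_+\frac1{\delta+\lambda\Lambda(W)}.
\]
In Theorem \ref{teo:main} we prove that $N\gtrsim 1+N_*(\lambda,\delta)$ samples suffice for a linear method to achieve
\begin{equation}\label{eq:intro}
\E\|f-\widehat f\|^2\lesssim\inf_{g\in H^{1,2}}\Big\{\|f-g\|^2+\lambda\,\CE(g)+\delta\|g\|^2\Big\}+\sigma^2\frac{n_*}N
\quad\text{for every }f\in L^2(\SS,\pp),
\end{equation}
where $n_*$ is at most the number of eigenvalues of the Laplacian below $1/\lambda$. The choice $g=P_Vf$, $\delta=N^{-r}$ gives an estimate of the form \eqref{eq:FS} for all subspaces $V$ at once, with no bound on $f$, no Lusin parameter and no Christoffel constant. In Theorem \ref{teo:lower} we prove that, up to absolute factors in $N$, $\lambda$ and $\delta$, no method achieves \eqref{eq:intro} with fewer samples. In particular (Theorem \ref{teo:minimax}), the minimax mean square error on the unit ball of $H^{1,2}(\SS,\sfd,\pp)$ is
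\[
\sup_{D(W)\ge2}\frac{\rme^{-N/D(W)}}{1+\Lambda(W)}\;+\;\sup_W\min\Big\{\frac1{1+\Lambda(W)},\frac{\sigma^2\dim W}N\Big\},
\]
up to absolute factors in front and in the exponent. The second term is the familiar balance of bias and variance. The first one is the price of not choosing the points; to our knowledge it had not been identified before.

The proof has three ingredients. The first is the construction of approximation spaces whose Christoffel constant is essentially the smallest possible (Theorem \ref{teo:flat}). It rests on an inequality of Lieb--Thirring type and on a minimax argument. The second is a multilevel iteration in which all levels share only two batches of samples, so that nothing is paid for the number of levels. The third is a lower bound for exact data, based on tensor powers of an orthonormal basis of $W$. Section \ref{sec:setting} fixes the setting, Section \ref{sec:upper} contains the first two ingredients, and Section \ref{sec:lower} the third.

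Our method is not the estimator of \cite{ForSod26}. It uses the knowledge of $\pp$, its approximation spaces come from an existence argument, and we make no claim on the cost of computing them. The constants are explicit but far from optimal. On the other hand, the result ties the recovery problem to the functional inequalities whose study on spaces of measures is proposed in \cite{ForSod26}. Uniform recovery is possible exactly when the Sobolev embedding into $L^2$ is compact, and an algebraic rate is possible exactly when a Nash inequality holds (Corollary \ref{cor:rates}).

\section{Metric Sobolev spaces and their finite dimensional subspaces}\label{sec:setting}

Let $(\SS,\sfd)$ be a complete and separable metric space and let $\pp$ be a Borel probability on it. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2:=L^2(\SS,\pp)$, and $|z|$ and $z\cdot z'$ for the Euclidean ones. The \emph{Cheeger energy} of $f\in L^2$ is (see \cite{AmbGigSav14,ForSod26})
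\[
\CE(f):=\inf\Big\{\liminf_{k\to\infty}\int_\SS(\lip_\sfd f_k)^2\de\pp:\ f_k\in\Lip_b(\SS,\sfd),\ f_k\to f\text{ in }L^2\Big\},
\]
where $\lip_\sfd$ denotes the asymptotic Lipschitz constant. The Sobolev space $H^{1,2}:=\{\CE<\infty\}$ is normed by $|f|_{H^{1,2}}^2:=\|f\|^2+\CE(f)$.

\subsection{Hilbertianity and contractions}
As in \cite[Section 3.2]{ForSod26}, the following condition, which goes back to \cite{Gig15}, is our only hypothesis on the space. It is in force in all the statements below.

\begin{pty}[Infinitesimal Hilbertianity]\label{it:H}
The functional $\CE$ is a quadratic form on $H^{1,2}$.
\end{pty}

It holds for every choice of $\pp$ on complete Riemannian manifolds and on separable Hilbert spaces (see \cite[Section 2.1]{ForSod26}), on the Wasserstein space \cite{ForSavSod23} and on the Hellinger--Kantorovich space \cite{DscSod25}. We will use it through the spectral theorem and through the following standard property of Dirichlet forms.

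\begin{lemma}\label{le:contr}
Let $F=(u_1,\dots,u_k)$ with $u_i\in H^{1,2}$ and let $\Phi:\R^k\to\R^l$ be $L$-Lipschitz. Then
\[
\sum_{j=1}^l\CE(\Phi_j\circ F)\le L^2\sum_{i=1}^k\CE(u_i).
\]
\end{lemma}
\begin{proof}
The form $\CE$ is closed and densely defined, vanishes on constants, and by its definition does not increase under composition with $1$-Lipschitz functions of one variable. Hence its semigroup $(\mathsf P_t)_{t>0}$ is symmetric, preserves positivity and fixes constants, and $t^{-1}\langle u-\mathsf P_tu,u\rangle\uparrow\CE(u)$ as $t\downarrow0$ for every $u\in L^2$; see \cite[Sections 1.3 and 1.4]{FukOshTak11}. If $F$ takes the values $z_a$ on the sets $A_a$ of a finite partition, then
\[
\sum_i\langle u_i-\mathsf P_tu_i,u_i\rangle=\frac12\sum_{a,b}|z_a-z_b|^2\langle\mathsf P_t1_{A_a},1_{A_b}\rangle .
\]
Replacing $F$ by $\Phi\circ F$ multiplies this quantity by at most $L^2$. By density the same is true for every square integrable $F$, and it remains to divide by $t$ and let $t\downarrow0$.
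\end{proof}

The maps we need are mostly radial. Let $m\in\N$ and let $\varphi:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz with $\varphi(0)=0$. Then
\begin{equation}\label{eq:radial}
z\mapsto\varphi(|z|)\,(z/|z|)^{\otimes m},\ \text{extended by $0$ at the origin, is $\sqrt m$-Lipschitz.}
\end{equation}
Indeed, if $c$ is the cosine of the angle between $z$ and $z'$, the squared distance between their images is
\[
\big(\varphi(|z|)-\varphi(|z'|)\big)^2+2\varphi(|z|)\varphi(|z'|)(1-c^m)\le(|z|-|z'|)^2+2m|z||z'|(1-c)\le m|z-z'|^2.
\]

\begin{lemma}\label{le:median}
If $f\in H^{1,2}$ has variance $\Var(f)>0$, there is $u\in H^{1,2}\setminus\{0\}$ such that $\pp(u\ne0)\le1/2$ and $\CE(u)/\|u\|^2\le\CE(f)/\Var(f)$.
\end{lemma}
\begin{proof}
Let $c$ be a median of $f$ and $u_\pm:=(f-c)_\pm$. Then $\pp(u_\pm\neq0)\le1/2$ and $\|u_+\|^2+\|u_-\|^2\ge\Var(f)$, while $\CE(u_+)+\CE(u_-)\le\CE(f)$ by Lemma \ref{le:contr}. One of the two functions has the required properties.
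\end{proof}

\subsection{The density of a subspace}
The letters $V$ and $W$ always denote non-zero finite dimensional subspaces of $L^2$. We write $P_V$ for the orthogonal projection onto $V$, and we set
\[
e(f,V):=\|f-P_Vf\|^2,\qquad\rho_V:=\sum_iu_i^2,
\]
where $(u_i)_i$ is any orthonormal basis of $V$. The Christoffel constant in \eqref{eq:FScond} satisfies $K(V)=\|\rho_V\|_\infty\ge\dim V$.

\begin{definition}
For $W\subset H^{1,2}$ we define the \emph{carrier}, the \emph{density} and the \emph{frequency} of $W$ as
\[
A_W:=\{\rho_W>0\},\qquad D(W):=\frac{\dim W}{\pp(A_W)},\qquad\Lambda(W):=\max_{u\in W\setminus\{0\}}\frac{\CE(u)}{\|u\|^2}.
\]
We denote by $\WW$ the family of those $W\subset H^{1,2}$ for which $D(W)\ge2$.
\end{definition}

The infimum of $\Lambda(W)$ over the $k$-dimensional spaces carried by a set $A$ is the $k$-th Dirichlet eigenvalue of $A$, in the min-max sense. The family $\WW$ only excludes the lines whose carrier has measure larger than $1/2$, such as the line of constants.

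\begin{definition}\label{def:Nstar}
Given $\lambda,\delta>0$, we set
\[
Q(f):=\lambda\,\CE(f)+\delta\|f\|^2,\qquad q(W):=\delta+\lambda\Lambda(W),
\]
and, with the convention $\sup\emptyset=0$,
\begin{gather*}
\kappa(s):=\sup\{D(W):q(W)\le s\},\qquad n(s):=\sup\{\dim W:q(W)\le s\},\\
N_*(\lambda,\delta):=\sup_{W\in\WW}D(W)\log_+\frac1{q(W)},\qquad n_*(\lambda,\delta):=n(1/2).
\end{gather*}
\end{definition}

Note that $1\le n(s)\le\kappa(s)$ for $s\ge\delta$, and that Lemma \ref{le:contr} holds with $Q$ in place of $\CE$ whenever $\Phi(0)=0$.

\section{Approximation of square integrable functions}\label{sec:upper}

We fix $\lambda,\delta>0$. The available information on an unknown $f\in L^2$ consists of the pairs
\begin{equation}\label{eq:data}
(x_j,y_j),\qquad y_j:=f(x_j)+\eta_j,\qquad j=1,\dots,N.
\end{equation}
The points $x_j$ are i.i.d.~with law $\pp$. The errors $\eta_j$ are i.i.d., centered, independent of the points, and have variance at most $\sigma^2$; the case $\sigma=0$ is that of exact data. A \emph{method} is a measurable map which assigns to the data, and possibly to an independent random seed, a function $\widehat f\in L^2$. It is \emph{linear} if $\widehat f$ is linear in $(y_1,\dots,y_N)$. In Section \ref{sub:flat} we build the approximation spaces and in Section \ref{sub:multi} the method.

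\subsection{Subspaces with minimal Christoffel constant}\label{sub:flat}
We first show that orthonormal functions of small energy cannot pile up much above the level $\kappa$. For the derivation of Lieb--Thirring inequalities from Sobolev inequalities for Dirichlet forms see \cite{FraLieSei09}; cutting off the vector of eigenfunctions is a device familiar from the higher order Cheeger inequalities of \cite{LeeOveTre14}.

\begin{proposition}\label{prop:LT}
Let $s\ge\delta$ with $\kappa(s)<\infty$, and let $u_1,\dots,u_k\in H^{1,2}$ be orthonormal in $L^2$. Then
\[
\int_\SS\Big(\sum_{i=1}^ku_i^2-64\,\kappa(s)\Big)_+\de\pp\le\frac4s\sum_{i=1}^kQ(u_i).
\]
\end{proposition}
\begin{proof}
Write $\kappa:=\kappa(s)$, $R:=(\sum_iu_i^2)^{1/2}$, $\nu(r):=\pp(R>r)$ and $E:=s^{-1}\sum_iQ(u_i)$. We claim that, if $r>0$ and $\varphi\ge0$ is a $1$-Lipschitz function vanishing on $[0,r]$, then
\begin{equation}\label{eq:cut}
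\int_\SS\varphi(R)^2\de\pp\le\kappa\,\nu(r)\sup_{a>0}\frac{\varphi(a)^2}{a^2}+E.
\end{equation}
Let $H_r$ be the space of the functions in $H^{1,2}$ which vanish a.e.~on $\{R\le r\}$. The restriction of $Q$ to $H_r$ is a closed form, so it defines a self-adjoint operator on the $L^2$-closure of $H_r$. Let $\Pi$ be its spectral projection on $[0,s]$. Every $W$ contained in the range of $\Pi$ has $q(W)\le s$ and $\pp(A_W)\le\nu(r)$, whence $\rank\Pi\le\kappa\nu(r)$. Moreover $\|g-\Pi g\|^2\le Q(g)/s$ for $g\in H_r$.

Set $\chi:=\varphi(R)/R$, with $\chi:=0$ where $R=0$, and $g_i:=\chi u_i$. By Lemma \ref{le:contr} and \eqref{eq:radial} with $m=1$, we have $g_i\in H_r$ and $\sum_i\|g_i-\Pi g_i\|^2\le E$. If $(w_l)_l$ is an orthonormal basis of the range of $\Pi$, Bessel's inequality gives
\[
\sum_i\|\Pi g_i\|^2=\sum_l\sum_i\langle\chi w_l,u_i\rangle^2\le\sum_l\|\chi w_l\|^2\le\kappa\,\nu(r)\|\chi\|_\infty^2 .
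\]
Since $\sum_ig_i^2=\varphi(R)^2$, this proves \eqref{eq:cut}.

Now let $t:=\sqrt{8\kappa}$ and $B:=\sup_{h>0}h^2\nu(t+h)$, which is at most $k$ by Chebyshev's inequality. Applying \eqref{eq:cut} with $r=t+h$ and $\varphi(a)=\min\{(a-r)_+,h\}$ we get
\[
h^2\nu(t+2h)\le\kappa\,\nu(t+h)\frac{h^2}{t^2}+E\le\frac B8+E .
\]
The supremum of the left-hand side is $B/4$, so that $B\le8E$ and $\kappa\nu(2t)\le\kappa B/t^2\le E$. A second application of \eqref{eq:cut}, with $\varphi(a)=(a-2t)_+$, yields $\int_\SS(R-2t)_+^2\de\pp\le2E$. We conclude because $(R^2-8t^2)_+\le2(R-2t)_+^2$.
\end{proof}

Rumin's method \cite{Rum11} deduces inequalities of this kind from $L^2$--$L^\infty$ bounds for approximations of the identity. The next lemma goes in the opposite direction.

\begin{lemma}\label{le:flat}
Let $\mathfrak b$ be a quadratic form on $W$ and let $K>0$. Assume that
\[
\int_\SS\Big(\sum_{i=1}^ku_i^2-K\Big)_+\de\pp\le\sum_{i=1}^k\mathfrak b(u_i)
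\]
for every orthonormal family $u_1,\dots,u_k$ in $W$. Then there is a linear map $Z:W\to L^\infty(\SS,\pp)$ such that
\[
\|Zw\|_\infty^2\le K\|w\|^2\quad\text{and}\quad\|w-Zw\|^2\le\mathfrak b(w)\qquad\text{for every }w\in W.
\]
\end{lemma}
\begin{proof}
Let $n:=\dim W$ and let $\mathscr Z$ be the set of the linear maps satisfying the first inequality. For any orthonormal basis $(u_i)_i$ of $W$, we have $Z\in\mathscr Z$ if and only if $\sum_i(Zu_i)^2\le K$ a.e. Thus $\mathscr Z$ is identified with a convex and weakly compact subset of $L^2(\SS,\pp;\R^n)$. For a positive semi-definite operator $\Sigma$ on $W$ with unit trace, with eigenvalues $s_1\ge\dots\ge s_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, put
\[
\mathcal F(Z,\Sigma):=\sum_{i=1}^ns_i\big(\|u_i-Zu_i\|^2-\mathfrak b(u_i)\big).
\]
This is the trace of $\Sigma$ against the quadratic form $w\mapsto\|w-Zw\|^2-\mathfrak b(w)$. It is therefore linear in $\Sigma$, and it is convex and weakly lower semicontinuous in $Z$. By the minimax theorem \cite{Sio58}, $\min_Z\max_\Sigma\mathcal F=\max_\Sigma\min_Z\mathcal F$. The lemma states that the left-hand side is non-positive, so it suffices to find, for each $\Sigma$, some $Z\in\mathscr Z$ with $\mathcal F(Z,\Sigma)\le0$.

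With the eigenvectors ordered as above, let $\rho_0:=0$, $\rho_k:=\sum_{i\le k}u_i^2$ and
\[
Zu_i:=\operatorname{sign}(u_i)\big(\min\{\rho_i,K\}-\min\{\rho_{i-1},K\}\big)^{1/2}.
\]
Then $\sum_{i\le k}(Zu_i)^2=\min\{\rho_k,K\}$, so that $Z\in\mathscr Z$. Since $Zu_i$ lies between $0$ and $u_i$, we have $(u_i-Zu_i)^2\le u_i^2-(Zu_i)^2$, and therefore
\[
\sum_{i\le k}\|u_i-Zu_i\|^2\le\int_\SS(\rho_k-K)_+\de\pp\le\sum_{i\le k}\mathfrak b(u_i),\qquad k=1,\dots,n.
\]
Multiplying by $s_k-s_{k+1}\ge0$, where $s_{n+1}:=0$, and summing over $k$ gives $\mathcal F(Z,\Sigma)\le0$.
\end{proof}

We can now identify the smallest Christoffel constant which is compatible with a given accuracy.

\begin{theorem}\label{teo:flat}
Let $(\SS,\sfd,\pp)$ satisfy property \ref{it:H} and let $s>0$.
\begin{enumerate}
\item[(i)] If $s\ge20\delta$ and $\kappa(s)<\infty$, there is a subspace $V\subset\Lip_b(\SS,\sfd)$ such that
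\[
\dim V\le n(s/20),\qquad K(V)\le256\,\kappa(s),\qquad e(f,V)\le\frac{25}sQ(f)\quad\text{for every }f\in H^{1,2}.
\]
\item[(ii)] If $V\subset L^2$ satisfies $e(f,V)\le Q(f)/s$ for every $f\in H^{1,2}$, then
\[
K(V)\ge\Big(1-\frac{q(W)}s\Big)D(W)\quad\text{for every }W\subset H^{1,2}.
\]
In particular $K(V)\ge\kappa(s/2)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $W$ be the spectral subspace, relative to $[0,s/20]$, of the operator associated with $Q$ on $L^2$. It contains the constants and its dimension $k$ is at most $n(s/20)\le\kappa(s)$. By Proposition \ref{prop:LT} we can apply Lemma \ref{le:flat} with $K=64\kappa(s)$ and $\mathfrak b=4Q/s$. Let $Z$ be the resulting map and let $(u_i)_i$ be an orthonormal basis of $W$.

The map $(Zu_1,\dots,Zu_k)$ takes values in the closed ball of radius $\sqrt K$ of $\R^k$. We approximate it in $L^2$ by Lipschitz maps and compose these with the nearest point projection onto the ball. This produces linear maps $Z':W\to\Lip_b(\SS,\sfd)$, arbitrarily close to $Z$ as operators into $L^2$, with $\sup_\SS|Z'w|^2\le K\|w\|^2$. Since $Q\ge\delta\|\cdot\|^2$, we can choose $Z'$ so that
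\[
\|w-Z'w\|^2\le\frac5sQ(w)\le\frac14\|w\|^2\qquad\text{for every }w\in W.
\]
Set $V:=Z'(W)$. Then $\|w\|\le2\|Z'w\|$, which gives $\dim V=k$ and $K(V)\le4K$. For $f\in H^{1,2}$ and $w:=P_Wf$ we have $Q(f)=Q(f-w)+Q(w)$, and by the Cauchy--Schwarz inequality
\[
\|f-Z'w\|\le\Big(\frac{20}sQ(f-w)\Big)^{1/2}+\Big(\frac5sQ(w)\Big)^{1/2}\le\Big(\frac{25}sQ(f)\Big)^{1/2}.
\]

(ii) Let $(u_i)_i$ and $(v_l)_l$ be orthonormal bases of $W$ and $V$. By Bessel's inequality,
\[
\Big(1-\frac{q(W)}s\Big)\dim W\le\sum_i\|P_Vu_i\|^2=\sum_{l,i}\langle1_{A_W}v_l,u_i\rangle^2\le\int_{A_W}\rho_V\de\pp\le K(V)\,\pp(A_W).\qedhere
\]
\end{proof}

\begin{remark}
The spaces in (i) consist of bounded Lipschitz functions, and the bound on $\rho_V$ holds at every point. They can therefore be used in \cite[Theorems 3.13 and 3.14]{ForSod26}. For the unpenalized estimator they settle, up to constants, the choice of the subspace discussed in \cite[Remark 3.9]{ForSod26}.
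\end{remark}

\subsection{Multilevel approach}\label{sub:multi}
On a single subspace we use a stochastic gradient iteration for the least squares functional.

\begin{definition}\label{def:T}
Let $V$ have an orthonormal basis $(u_l)_l$ and $K:=K(V)<\infty$, and set $k_x:=\sum_lu_l(x)u_l\in V$. Given a batch of $N_1\ge2$ pairs $(x_i,y_i)$ as in \eqref{eq:data}, let $b:=\lfloor N_1/2\rfloor$ and
\[
\tau_1=\dots=\tau_b:=\frac1K,\qquad\tau_{b+1+i}:=\frac1{2K+i/2}\quad(i\ge0).
\]
For $g\in L^2$ we define $T_V(g):=g_{N_1}$, where
\[
g_0:=P_Vg,\qquad g_i:=g_{i-1}+\tau_i\big(y_i-g_{i-1}(x_i)\big)k_{x_i}.
\]
The map $T_V$ is affine. We denote its linear part by $B_V$ and set $\gamma_V:=(1-1/K)^b$.
\end{definition}

Estimates like the following one are well known for randomized Kaczmarz and stochastic gradient methods \cite{EppGolWeb24,GruNouTru24,StrVer09}. We prove the version we need.

\begin{lemma}\label{le:kacz}
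Almost surely $B_V$ has operator norm at most $1$. For every deterministic $g\in L^2$,
\begin{align}
\E\|T_V(g)-f\|^2&\le2e(f,V)+4\sigma^2\frac{\dim V}{N_1}+\gamma_V\|g-f\|^2,\label{eq:k1}\\
\E\|B_Vg\|^2&\le\gamma_V\|g\|^2.\label{eq:k2}
\end{align}
\end{lemma}
\begin{proof}
The operator $B_V$ is the composition of $P_V$ with the maps $v\mapsto v-\tau_i\langle v,k_{x_i}\rangle k_{x_i}$. These are contractions, since $\tau_i\|k_{x_i}\|^2=\tau_i\rho_V(x_i)\le1$ almost surely.

Let $d_i:=g_i-P_Vf$, $a_i:=\E\|d_i\|^2$ and $\Theta:=Ke(f,V)+\sigma^2\dim V$. Conditionally on the first $i-1$ pairs, the vector $(y_i-g_{i-1}(x_i))k_{x_i}$ has mean $P_V(f-g_{i-1})=-d_{i-1}$, and its second moment is at most
\[
\int_\SS\big((f-g_{i-1})^2+\sigma^2\big)\rho_V\de\pp\le K\|d_{i-1}\|^2+\Theta .
\]
Therefore
\[
a_i\le(1-2\tau_i+K\tau_i^2)\,a_{i-1}+\tau_i^2\Theta,
\]
and the factor in brackets belongs to $[0,1]$. The first $b$ steps give $a_b\le\gamma_Va_0+\Theta/K$. If $t\ge K$ and $\tau=1/(K+t)$, then
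\[
(1-2\tau+K\tau^2)\frac\Theta t+\tau^2\Theta=\frac\Theta t\Big(1-\frac1{K+t}\Big)\le\frac\Theta t\Big(1-\frac1{2t}\Big)\le\frac\Theta{t+1/2}.
\]
By induction $a_{b+i}\le\gamma_Va_0+\Theta/(K+i/2)$, so that $a_{N_1}\le\gamma_Va_0+\Theta/(K+N_1/4)$. Adding $e(f,V)$ gives \eqref{eq:k1}. The case $f=0$, $\sigma=0$ is \eqref{eq:k2}.
\end{proof}

The last term in \eqref{eq:k1} is reduced by starting from an approximation computed in a coarser space, as in the iterated and multilevel Monte Carlo methods of \cite{Kri19,WasWoz07}. Giving fresh samples to each level would cost the sum of the sample sizes required by the levels, whereas we can only afford their maximum. The next result shows that two batches, used alternately, are enough. The spaces need not be nested.

\begin{proposition}\label{prop:multi}
Let $N\ge4$ and let $V_0,\dots,V_J$ have finite Christoffel constants. Select from \eqref{eq:data} two disjoint batches of size $N_1:=\lfloor N/2\rfloor$. Let $T_j$ be the map $T_{V_j}$ built on the first batch if $j$ is even and on the second if $j$ is odd, and set
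\[
\widehat f:=T_0\circ T_1\circ\dots\circ T_J(0).
\]
This method is linear and, with $\gamma_{-1}:=1$ and $\gamma_j:=(1-1/K(V_j))^{\lfloor N/4\rfloor}$,
\[
\big(\E\|f-\widehat f\|^2\big)^{1/2}\le\sum_{j=0}^J\gamma_{j-1}^{1/2}\Big(2e(f,V_j)+10\sigma^2\frac{\dim V_j}N\Big)^{1/2}+\gamma_J^{1/2}\|f\|.
\]
\end{proposition}
\begin{proof}
Linearity is clear from Definition \ref{def:T}. Let $B_j$ be the linear part of $T_j$, and let $\xi_j:=T_j(f)-f$ and $z_j:=T_0\circ\dots\circ T_j(f)$. Then $z_0-f=\xi_0$, $z_j-z_{j-1}=B_0\cdots B_{j-1}\xi_j$ and $\widehat f-z_J=-B_0\cdots B_Jf$. Since all the $B_j$ are contractions, almost surely
\[
\|\widehat f-f\|\le\|\xi_0\|+\sum_{j=1}^J\|B_{j-1}\xi_j\|+\|B_Jf\|.
\]
The operator $B_{j-1}$ and the function $\xi_j$ depend on different batches, hence they are independent, and \eqref{eq:k2} gives $\E\|B_{j-1}\xi_j\|^2\le\gamma_{j-1}\E\|\xi_j\|^2$. We bound $\E\|\xi_j\|^2$ by \eqref{eq:k1} with $g=f$, using $N_1\ge2N/5$, and conclude by Minkowski's inequality.
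\end{proof}

Combining this with Theorem \ref{teo:flat} we obtain our main estimate.

\begin{theorem}\label{teo:main}
Let $(\SS,\sfd,\pp)$ satisfy property \ref{it:H}. Let $\lambda>0$ and $\delta\in(0,1/2]$, and assume that
\begin{equation}\label{eq:cond}
N\ge2048\,N_*(\lambda,\delta)+4.
\end{equation}
Then there is a linear method with values in $\Lip_b(\SS,\sfd)$ such that, for every $f\in L^2$, every $g\in H^{1,2}$ and every $\sigma\ge0$,
\begin{equation}\label{eq:main}
\E\|f-\widehat f\|^2\le11\|f-g\|^2+2400\big(\lambda\,\CE(g)+\delta\|g\|^2\big)+54\,\sigma^2\frac{n_*(\lambda,\delta)}N .
\end{equation}
\end{theorem}
\begin{proof}
Write $N_*$ and $n_*$ for short, and let $s_j:=4^{-j-1}$. Let $J$ be the first index $j\ge0$ such that
\begin{equation}\label{eq:poinc}
\Var(h)\le\frac{25}{s_j}Q(h)\qquad\text{for every }h\in H^{1,2}.
\end{equation}
It exists because \eqref{eq:poinc} holds when $s_j\le25\delta$. We take for $V_J$ the space of constants, so that $K(V_J)=1$ and $\gamma_J=0$.

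Let $j<J$. Then $s_j>25\delta$, and some $h$ satisfies $\lambda\CE(h)<s_j\Var(h)/25$. Lemma \ref{le:median} provides a line $W\in\WW$ with $q(W)\le\delta+s_j/25\le s_j$. Hence the supremum defining $\kappa(s_j)$ can be restricted to $\WW$, and
\[
0<\kappa(s_j)\log(1/s_j)\le N_*<\infty.
\]
Let $V_j$ be given by Theorem \ref{teo:flat}(i) with $s=s_j$. Condition \eqref{eq:cond} implies $\lfloor N/4\rfloor\ge512N_*$, so that
\[
\gamma_j\le\exp\Big(-\frac{512N_*}{256\,\kappa(s_j)}\Big)\le s_j^2 .
\]

For all $j=0,\dots,J$ we thus have
\[
\gamma_{j-1}^{1/2}\le4^{-j},\qquad\dim V_j\le n_*,\qquad e(f,V_j)^{1/2}\le\|f-g\|+10\cdot2^jQ(g)^{1/2}.
\]
Proposition \ref{prop:multi} and the summation of two geometric series give
\[
\big(\E\|f-\widehat f\|^2\big)^{1/2}\le\frac{4\sqrt2}3\|f-g\|+20\sqrt2\,Q(g)^{1/2}+\frac43\Big(10\sigma^2\frac{n_*}N\Big)^{1/2}.
\]
The square of the right-hand side is at most three times the sum of the squares of its terms, which yields \eqref{eq:main}.
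\end{proof}

\begin{remark}[Comparison of the sampling conditions]\label{rem:compare}
One may take $g=P_Vf$ in \eqref{eq:main} for any $V\subset H^{1,2}$, even if $K(V)=\infty$. If $|f|\le M$ and $\delta=N^{-r}$, then $\delta\|g\|^2\le M^2N^{-r}$, as in \eqref{eq:FS}. Suppose moreover that the approximation error in \eqref{eq:FS} does not exceed the other terms, in the sense that $e(\cdot,V)\le Q$ on $H^{1,2}$. Then
\[
n_*(\lambda,\delta)\le\dim V\qquad\text{and}\qquad N_*(\lambda,\delta)\le K(V)\big(1+\log(1/\delta)\big).
\]
The first inequality holds because a space with $q(W)\le1/2$ contains no non-zero function orthogonal to $V$. The second follows from Theorem \ref{teo:flat}(ii) with $s=1$ and from the bound $\log(1/q)\le(1-q)(1+\log(1/q))$, valid for $0<q\le1$. So, for every such $V$, condition \eqref{eq:FScond} implies \eqref{eq:cond} up to an absolute factor. Example \ref{ex:manifold} shows that the converse fails.
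\end{remark}

\section{Optimality of the approximation}\label{sec:lower}

For the form $Q$ of Definition \ref{def:Nstar} we consider the minimax error
\[
\RR_N(Q,\sigma):=\inf_{\text{methods}}\ \sup\ \E\|f-\widehat f\|^2,
\]
where the supremum runs over all $f\in H^{1,2}$ with $Q(f)\le1$ and all centered noise laws with variance at most $\sigma^2$. It is non-decreasing in $\sigma$. No uniform bound is imposed on $f$.

\subsection{Lower bounds for arbitrary methods}
A first bound comes from the functions $\pm u/Q(u)^{1/2}$, which produce the same exact data when no point falls in $\{u\ne0\}$:
\begin{equation}\label{eq:twopoint}
\RR_N(Q,0)\ge\frac{\|u\|^2}{Q(u)}\big(1-\pp(u\ne0)\big)^N\qquad\text{for every }u\in H^{1,2}\setminus\{0\}.
\end{equation}
A second one comes from averaging over the unknown function, a technique which goes back to Bakhvalov \cite{Bak59}.

\begin{lemma}\label{le:gauss}
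Let $g_1,\dots,g_l\in H^{1,2}$ satisfy $\sum_iQ(g_i)\le1/12$. Let $f:=\sum_i\zeta_ig_i$, where $\zeta$ is a standard Gaussian vector independent of the points and of the noise, and let the noise in \eqref{eq:data} be Gaussian with variance $\sigma^2\ge0$. Set $h:=f-\E[f\mid x,y]$, where $x=(x_j)_j$ and $y=(y_j)_j$. Then
\begin{equation}\label{eq:g1}
\RR_N(Q,\sigma)\ge\tfrac12\,\E\|h\|^2 .
\end{equation}
If $\sigma=0$, the $g_i$ vanish outside a set $A$, and $G$ is their Gram matrix in $L^2$, then
\begin{equation}\label{eq:g2}
\E\|h\|^2\ge\tr G-\big(N\pp(A)\tr G^2\big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Conditionally on $x$, the pair $(\zeta,y)$ is centered Gaussian, so $h$ is symmetric and independent of $y$. Hence, with $f':=f-2h$, the triples $(x,y,f)$ and $(x,y,f')$ have the same law. The worst case error of a method is at least $\E[\|f-\widehat f\|^21_{\{Q(f)\le1\}}]$, and this number does not change if $f$ is replaced by $f'$. Since $\|f-\widehat f\|^2+\|f'-\widehat f\|^2\ge2\|h\|^2$, we get
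\[
\RR_N(Q,\sigma)\ge\E\big[\|h\|^21_{\{Q(f)\le1,\,Q(f')\le1\}}\big]\ge\E\big[\|h\|^2\big(1-Q(f)-Q(f')\big)\big].
\]
Conditionally on $x$, the variables $\|h\|^2$, $Q(f)$ and $Q(f')$ are finite sums of squares of centered Gaussians, and the last two have mean at most $1/12$. The inequality $\E[X^2Y^2]\le3\,\E X^2\,\E Y^2$ for centered Gaussians now gives \eqref{eq:g1}.

If $\sigma=0$, let $\Pi$ be the orthogonal projection of $\R^l$ onto the span of the vectors $(g_i(x_j))_i$, $j=1,\dots,N$. The coefficients of $h$ are $\zeta-\Pi\zeta$, so that
\[
\E\big[\|h\|^2\mid x\big]=\tr G-\tr(\Pi G)\ge\tr G-(\rank\Pi\cdot\tr G^2)^{1/2}.
\]
The rank of $\Pi$ is at most the number of points in $A$, and \eqref{eq:g2} follows from Jensen's inequality.
\end{proof}

Applied to an orthonormal basis of $W$, the bound \eqref{eq:g2} is void as soon as $N\ge D(W)$. To go beyond this range we use an alternative. Either some function of $W$ has a peak on a set of measure about $1/D(W)$, which the sample may miss, or the tensor powers of the basis span many more directions than $W$, at a moderate cost in energy.

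\begin{theorem}\label{teo:lower}
Let $(\SS,\sfd,\pp)$ satisfy property \ref{it:H} and let $\lambda,\delta>0$, $N\in\N$. Then
\begin{equation}\label{eq:lower}
\RR_N(Q,0)\ge\frac{\rme^{-90N/D(W)}}{960\,q(W)}\qquad\text{for every }W\in\WW.
\end{equation}
In particular, if $C>0$ and some method based on $N$ exact samples satisfies
\[
\E\|f-\widehat f\|^2\le C\big(\lambda\,\CE(f)+\delta\|f\|^2\big)\qquad\text{for every }f\in H^{1,2},
\]
then $N\ge\frac1{90}N_*(960C\lambda,960C\delta)$.
\end{theorem}
\begin{proof}
The last statement is a rewriting of \eqref{eq:lower} when $\RR_N(Q,0)\le C$. To prove \eqref{eq:lower}, write $k:=\dim W$, $D:=D(W)$, $q:=q(W)$ and $t:=N/D$, and note that $128\log2<89$.

Suppose first that $D<128$. There is $u\ne0$ with $\pp(u\ne0)\le1/2$ and $Q(u)\le q\|u\|^2$. Indeed, if $k=1$ we take a generator of $W$, and if $k\ge2$ we apply Lemma \ref{le:median} to a non-zero element of $W$ with zero mean. By \eqref{eq:twopoint}, $\RR_N(Q,0)\ge2^{-N}/q\ge\rme^{-89t}/q$.

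From now on $D\ge128$. Let $F=(u_1,\dots,u_k)$ be an orthonormal basis of $W$, let $\theta:=\sqrt D/8$, and let $m$ be the least positive integer with $4^m\ge128t$. Then $4^m\le512\rme^t$ and $m\le5\rme^t$. For a unit vector $z\in\R^k$ we have $\|F\cdot z\|=1$, and we set
\[
w_z:=(|F\cdot z|-\theta)_+ .
\]

\emph{Case 1: $\|w_z\|^2\ge4^{-m}$ for some unit vector $z$.} Lemma \ref{le:contr} gives $Q(w_z)\le q$, and Chebyshev's inequality gives $\pp(w_z\ne0)\le64/D\le1/2$. Since $1-a\ge4^{-a}$ on $[0,1/2]$, we deduce from \eqref{eq:twopoint} that
\[
\RR_N(Q,0)\ge\frac{4^{-m}4^{-64t}}q\ge\frac{\rme^{-90t}}{512\,q}.
\]

\emph{Case 2: $\|w_z\|^2<4^{-m}$ for every unit vector $z$.} Set $\phi:=(|F|-4\theta)_+$, let $v:=F/|F|$ on $A_W$ and $v:=0$ elsewhere, and let $g_1,\dots,g_l$ be the components of $\phi\,v^{\otimes m}$. They vanish outside $A_W$, and $\sum_iQ(g_i)\le mkq$ by Lemma \ref{le:contr} and \eqref{eq:radial}. Let $G$ be their Gram matrix. From $|F|\le\phi+4\theta1_{A_W}$ and $4\theta\,\pp(A_W)^{1/2}=\sqrt k/2$ we obtain
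\[
\tr G=\|\phi\|^2\ge k/4 .
\]
Fix a unit vector $z$. Where $|v\cdot z|\le1/2$ we have $\phi^2(v\cdot z)^{2m}\le4^{1-m}(F\cdot z)^2$. Where $|v\cdot z|>1/2$ and $\phi>0$ we have $|F\cdot z|>2\theta$, hence $\phi^2(v\cdot z)^{2m}\le(F\cdot z)^2\le4w_z^2$. Thus $\int_\SS\phi^2(v\cdot z)^{2m}\de\pp\le8\cdot4^{-m}$, and
\[
\tr G^2=\iint\phi(x)^2\phi(x')^2\big(v(x)\cdot v(x')\big)^{2m}\de\pp(x)\de\pp(x')\le8\cdot4^{-m}\tr G .
\]
Since $N\pp(A_W)=tk$, it follows that
\[
N\pp(A_W)\tr G^2\le\frac k{16}\tr G\le\frac14(\tr G)^2,
\]
so the right-hand side of \eqref{eq:g2} is at least $k/8$. Lemma \ref{le:gauss}, applied to the functions $g_i/\sqrt{12mkq}$, gives
\[
\RR_N(Q,0)\ge\frac12\cdot\frac{k/8}{12mkq}=\frac1{192\,mq}\ge\frac{\rme^{-t}}{960\,q}.\qedhere
\]
\end{proof}

\subsection{The minimax error on the Sobolev ball}
Let $\RR_N(\sigma)$ be the minimax error on the unit ball of $H^{1,2}$, which corresponds to $\lambda=\delta=1$. For $t\ge0$ we set
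\[
\omega(t):=\sup_{W\in\WW}\frac{\rme^{-t/D(W)}}{1+\Lambda(W)},\qquad\beta(t):=\sup_{W\subset H^{1,2}}\min\Big\{\frac1{1+\Lambda(W)},\,t\dim W\Big\}.
\]

\begin{theorem}\label{teo:minimax}
Let $(\SS,\sfd,\pp)$ satisfy property \ref{it:H}. For every $N\ge8$ and every $\sigma\ge0$,
\[
\frac1{960}\max\Big\{\omega(90N),\,\beta\Big(\frac{\sigma^2}N\Big)\Big\}\le\RR_N(\sigma)\le2500\max\Big\{\omega\Big(\frac N{4096}\Big),\,\beta\Big(\frac{\sigma^2}N\Big)\Big\}.
\]
The upper bound remains true if only linear methods are allowed.
\end{theorem}
\begin{proof}
Let $\eps$ be any number larger than the maximum on the right. If $\eps>1/2$, the method $\widehat f=0$ has error at most $2\eps$. Otherwise we take $\lambda=\delta=\eps$. The inequality $\omega(N/4096)\le\eps$ means that $N_*(\eps,\eps)\le N/4096$, so \eqref{eq:cond} holds. If $q(W)\le1/2$, then $1/(1+\Lambda(W))\ge2\eps>\beta(\sigma^2/N)$, which forces $\sigma^2\dim W/N\le\beta(\sigma^2/N)$. Hence $\sigma^2n_*/N\le\eps$, and \eqref{eq:main} with $g=f$ bounds the error on the unit ball by $2454\eps$. This proves the upper bound.

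For the lower bound we take $\lambda=\delta=1$. Theorem \ref{teo:lower} gives $\RR_N(\sigma)\ge\omega(90N)/960$. Let now $\sigma>0$, let $W\subset H^{1,2}$ have an orthonormal basis $u_1,\dots,u_k$, and let $q:=1+\Lambda(W)$. We apply Lemma \ref{le:gauss} to $g_i:=u_i/\sqrt{12kq}$. Given the data, the coefficients of $f$ in the basis $(u_i)_i$ have covariance $(12kq\,I+\sigma^{-2}X^\top X)^{-1}$, where $X_{ji}:=u_i(x_j)$. We have $\E[X^\top X]=NI$, and the trace of the inverse is convex on positive definite matrices. Therefore
\[
\RR_N(\sigma)\ge\frac12\cdot\frac k{12kq+N/\sigma^2}\ge\frac1{26}\min\Big\{\frac1q,\frac{\sigma^2k}N\Big\}.\qedhere
\]
\end{proof}

The usual rates of decay now correspond to classical functional inequalities. We denote by $\mu_n:=\inf\{\Lambda(W):\dim W=n\}$ the min-max eigenvalues of the Laplacian, and by $\|\cdot\|_1$ the norm of $L^1(\SS,\pp)$.

\begin{corollary}\label{cor:rates}
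Let $(\SS,\sfd,\pp)$ satisfy property \ref{it:H}, and let $\sigma\ge0$ and $d,\alpha>0$.
\begin{enumerate}
\item[(i)] $\RR_N(\sigma)\to0$ if and only if the embedding $H^{1,2}\subset L^2$ is compact.
\item[(ii)] $\RR_N(0)=O(N^{-2/d})$ if and only if there is $C>0$ such that
\begin{equation}\label{eq:nash}
\|f\|^{2+4/d}\le C\,|f|_{H^{1,2}}^2\|f\|_1^{4/d}\qquad\text{for every }f\in H^{1,2}.
\end{equation}
\item[(iii)] $\RR_N(0)=O((\log N)^{-\alpha})$ if and only if there is $c>0$ such that, for every $n\in\N$ and every $f\in H^{1,2}\setminus\{0\}$,
\[
1+\mu_n\ge c(\log n)^\alpha\qquad\text{and}\qquad|f|^2_{H^{1,2}}\ge c\Big(\log\frac1{\pp(f\ne0)}\Big)^\alpha\|f\|^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We take $\lambda=\delta=1$ and use Theorem \ref{teo:minimax} throughout.

(i) If the embedding is not compact, then $n(s)=\infty$ for some $s$, and $\omega(t)\ge1/s$ for all $t$. If it is compact, then $n(s)<\infty$ for every $s$, and the squares of the functions with $\|u\|=1$ and $Q(u)\le s$ are uniformly integrable. The carriers of these functions then have measure bounded from below, so that $\kappa(s)<\infty$. As $s$ is arbitrary, $\omega(t)\to0$ for $t\to\infty$ and $\beta(t)\to0$ for $t\to0$.

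(ii) The rate holds if and only if $\omega(t)=O(t^{-2/d})$, and this is equivalent to
\begin{equation}\label{eq:FK}
q(W)\ge c\,D(W)^{2/d}\qquad\text{for some $c>0$ and every }W\subset H^{1,2}.
\end{equation}
For one implication take $t=D(W)$, noting that \eqref{eq:FK} is trivial outside $\WW$; for the other, maximize $\rme^{-t/D}D^{-2/d}$ over $D$.

Assume \eqref{eq:FK}. Given $f\ne0$, let $a:=\|f\|^2/(4\|f\|_1)$ and $u:=(|f|-a)_+$. Then $\|u\|^2\ge\|f\|^2-2a\|f\|_1=\|f\|^2/2$, $\pp(u\ne0)\le\|f\|_1/a$ and $Q(u)\le Q(f)$. So \eqref{eq:FK} for the line spanned by $u$ gives \eqref{eq:nash}.

Conversely, by \cite[Theorem 2.1]{CarKusStr87}, inequality \eqref{eq:nash} implies $\|\mathsf P_t\|_{L^1\to L^\infty}\le C'\rme^tt^{-d/2}$ for all $t>0$. Let $s\ge1$ and let $V$ be the spectral subspace of $Q$ relative to $[0,s]$. Every $v\in V$ is of the form $\mathsf P_{1/s}w$ with $\|w\|\le\rme\|v\|$, and $\|\mathsf P_t\|^2_{L^2\to L^\infty}=\|\mathsf P_{2t}\|_{L^1\to L^\infty}$. Hence $V$ is finite dimensional and $K(V)\le C''s^{d/2}$. Since $e(\cdot,V)\le Q/s$, Theorem \ref{teo:flat}(ii) with $s=2q(W)$ gives \eqref{eq:FK}.

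(iii) In the same way, the rate holds if and only if $q(W)\ge c(\log D(W))^\alpha$ for some $c>0$ and all $W$; for sufficiency, distinguish the cases $D(W)\ge\sqrt t$ and $D(W)<\sqrt t$ in the definition of $\omega(t)$. Since $\log D(W)=\log\dim W+\log(1/\pp(A_W))$, this is equivalent to the two stated inequalities.
\end{proof}

\begin{example}[Compact manifolds]\label{ex:manifold}
On a closed connected Riemannian manifold of dimension $d$ with normalized volume, \eqref{eq:nash} holds and $1+\mu_n\asymp n^{2/d}$. Corollary \ref{cor:rates}(ii), together with \eqref{eq:lower} for the span of the first $N$ eigenfunctions, gives $\RR_N(0)\asymp N^{-2/d}$, in line with the Euclidean result of \cite{KriNovSon22}. Condition \eqref{eq:FScond} forces $\dim V\lesssim N/\log N$. So, whatever the choice of $V$, the supremum of the right-hand side of \eqref{eq:FS} over the unit ball is at least of order $(\log N/N)^{2/d}$.
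\end{example}

\begin{example}[A degenerate weight]\label{ex:weight}
Let $\SS=[0,1]$ and $\pp=d\,x^{d-1}\de x$ with $d>1$, so that $\CE(f)=\int|f'|^2\de\pp$. Let $V$ consist of the step functions on $n$ equal intervals. Then $K(V)=n^d$, and $e(f,V)\lesssim n^{-2}\CE(f)$ by the weighted Poincar\'e inequality of \cite{PayWei60}. Theorem \ref{teo:flat}(ii) yields \eqref{eq:FK}. On the other hand, the line spanned by $(r-x)_+$, $0<r<1$, has density $r^{-d}$ and frequency of order $r^{-2}$. Therefore $\RR_N(0)\asymp N^{-2/d}$, although a subspace of dimension $N$ approximates the unit ball with squared error $O(N^{-2})$. The eigenvalues of the whole space thus do not determine the error, and those of small subsets have to be taken into account.
\end{example}

\begin{thebibliography}{99}

\bibitem{AmbGigSav14}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below.
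\newblock {\em Invent. Math.}, 195(2):289--391, 2014.

\bibitem{Bak59}
N.~S. Bakhvalov.
\newblock On the approximate calculation of multiple integrals.
\newblock {\em J. Complexity}, 31(4):502--516, 2015. Translation of the Russian original of 1959.

\bibitem{CarKusStr87}
E.~A. Carlen, S.~Kusuoka, and D.~W. Stroock.
\newblock Upper bounds for symmetric Markov transition functions.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 23(2, suppl.):245--287, 1987.

\bibitem{CohDavLev13}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
\newblock On the stability and accuracy of least squares approximations.
\newblock {\em Found. Comput. Math.}, 13(5):819--834, 2013. Correction in 19(1):239, 2019.

\bibitem{CohMig17}
A.~Cohen and G.~Migliorati.
\newblock Optimal weighted least-squares methods.
\newblock {\em SMAI J. Comput. Math.}, 3:181--203, 2017.

\bibitem{DscSod25}
L.~Dello~Schiavo and G.~E. Sodini.
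\newblock The Hellinger-Kantorovich metric measure geometry on spaces of measures.
\newblock 2025. arXiv 2503.07802.

\bibitem{DolCoh22}
M.~Dolbeault and A.~Cohen.
\newblock Optimal pointwise sampling for $L^2$ approximation.
\newblock {\em J. Complexity}, 68:101602, 2022.

\bibitem{EppGolWeb24}
E.~N. Epperly, G.~Goldshlager, and R.~J. Webber.
\newblock Randomized Kaczmarz with tail averaging.
\newblock 2024. arXiv 2411.19877.

\bibitem{ForHeiSod25}
M.~Fornasier, P.~Heid, and G.~E. Sodini.
\newblock Approximation theory, computing, and deep learning on the Wasserstein space.
\newblock {\em Math. Models Methods Appl. Sci.}, 35(4):825--903, 2025.

\bibitem{ForSavSod23}
M.~Fornasier, G.~Savar\'e, and G.~E. Sodini.
\newblock Density of subalgebras of Lipschitz functions in metric Sobolev spaces and applications to Wasserstein Sobolev spaces.
\newblock {\em J. Funct. Anal.}, 285(11):110153, 2023.

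\bibitem{ForSod26}
M.~Fornasier and G.~E. Sodini.
\newblock Approximation in metric Sobolev spaces: a general framework.
\newblock 2026. arXiv 2606.23282.

\bibitem{FraLieSei09}
R.~L. Frank, E.~H. Lieb, and R.~Seiringer.
\newblock Equivalence of Sobolev inequalities and Lieb-Thirring inequalities.
\newblock 2009. arXiv 0909.5449.

\bibitem{FukOshTak11}
M.~Fukushima, Y.~Oshima, and M.~Takeda.
\newblock {\em Dirichlet forms and symmetric Markov processes}.
\newblock De Gruyter, Berlin, second edition, 2011.

\bibitem{Gig15}
N.~Gigli.
\newblock On the differential structure of metric measure spaces and applications.
\newblock {\em Mem. Amer. Math. Soc.}, 236(1113), 2015.

\bibitem{GruNouTru24}
R.~Gruhlke, A.~Nouy, and P.~Trunschke.
\newblock Optimal sampling for stochastic and natural gradient descent.
\newblock 2024. arXiv 2402.03113.

\bibitem{Kri19}
D.~Krieg.
\newblock Optimal Monte Carlo methods for $L^2$-approximation.
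\newblock {\em Constr. Approx.}, 49:385--403, 2019.

\bibitem{KriNovSon22}
D.~Krieg, E.~Novak, and M.~Sonnleitner.
\newblock Recovery of Sobolev functions restricted to iid sampling.
\newblock {\em Math. Comp.}, 91:2715--2738, 2022.

\bibitem{KriUll26}
D.~Krieg and M.~Ullrich.
\newblock Approximation of functions: optimal sampling and complexity.
\newblock 2026. arXiv 2602.02066.

\bibitem{LeeOveTre14}
J.~R. Lee, S.~Oveis~Gharan, and L.~Trevisan.
\newblock Multiway spectral partitioning and higher-order Cheeger inequalities.
\newblock {\em J. ACM}, 61(6):Art.~37, 2014.

\bibitem{MouVasZhi21}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
\newblock Distribution-free robust linear regression.
\newblock 2021. arXiv 2102.12919.

\bibitem{PayWei60}
L.~E. Payne and H.~F. Weinberger.
\newblock An optimal Poincar\'e inequality for convex domains.
\newblock {\em Arch. Rational Mech. Anal.}, 5:286--292, 1960.

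\bibitem{Rum11}
M.~Rumin.
\newblock Balanced distribution-energy inequalities and related entropy bounds.
\newblock {\em Duke Math. J.}, 160(3):567--597, 2011.

\bibitem{Sio58}
M.~Sion.
\newblock On general minimax theorems.
\newblock {\em Pacific J. Math.}, 8:171--176, 1958.

\bibitem{SonUll23}
M.~Sonnleitner and M.~Ullrich.
\newblock On the power of iid information for linear approximation.
\newblock 2023. arXiv 2310.12740.

\bibitem{StrVer09}
T.~Strohmer and R.~Vershynin.
\newblock A randomized Kaczmarz algorithm with exponential convergence.
\newblock {\em J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{WasWoz07}
G.~W. Wasilkowski and H.~Wo\'zniakowski.
\newblock The power of standard information for multivariate approximation in the randomized setting.
\newblock {\em Math. Comp.}, 76:965--988, 2007.

\end{thebibliography}
\end{document}
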